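# $\Sigma_k$-assignment problems with a log-concave target have a common approximate solution

Claude

*Autonomous unpublished manuscript*

Any $n$ points of $\mathbb R^d$ can be assigned to a rectangular integer grid of $n$ points by one permutation which, for distances in the maximum norm, is optimal up to an absolute constant factor for all $\Sigma_k$ objectives at once. This follows from a bound, sharp up to a constant, for any norm and any target set that discretizes a log-concave density. In the limit, a probability measure with finite first moment and a log-concave probability density have one coupling which is optimal up to an absolute constant for all the distances $W_p$, $1\le p\le\infty$. The constants do not depend on the dimension. A polynomial algorithm for the finite problem is given.

## 1. Introduction

The $\Sigma_k$-assignment problem asks for a permutation minimizing the sum of its $k$ largest costs. As $k$ grows from $1$ to $n$, it passes from the bottleneck problem to the linear one. Dinic [12] reduced it to linear assignment problems, and Grygiel [15] placed the reduction in an algebraic framework common to all these objectives. The permutation obtained depends on $k$.

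Here we ask whether these problems also have a common *solution*. A permutation that is nearly optimal for every $k$ is nearly optimal for every symmetric norm of the costs. For distances between points of a line, the order-preserving assignment is exactly optimal for all $k$. In the plane, every permutation may lose a factor of order $\sqrt n$ for some $k$.

We prove that only a constant factor is lost if one of the two point sets is evenly spread, in the sense that it discretizes a log-concave density with an error $\delta$ comparable to its least spacing $\rho$. The other set is arbitrary. In general the factor is $C(1+\delta/\rho)$, and this order is best possible (Theorem 1). The constant $C$ is large, but it depends neither on $n$, nor on the dimension, nor on the norm.

In the continuous limit the discretization error disappears. For a Gaussian target, the uniform distribution on a convex body, or any other log-concave density, one coupling is optimal for all nondecreasing convex costs of the distance, up to a dilation by $C$ (Theorem 2). Thus the main optimality property of monotone rearrangement survives, up to a constant, in every dimension.

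Simultaneous approximation of all norms has been studied for scheduling and other problems in [5], [14], [9]. For transport from a density bounded below, [6] bounds the largest displacement by a power of the total cost, and [19] relates the bottleneck cost to vector fields. Both estimates depend on the dimension. For random planar points the optimal values of separate objectives are studied in [4], [10]. We know of no earlier result giving one assignment within a constant of all the optima of an arbitrary instance, even for the planar grid.

The closest results in method concern interpolation of Sobolev spaces [11], [7] and approximation by Lipschitz functions off a small set [1]. They use maximal functions or covering arguments, with constants depending on the dimension. In Gaussian spaces, [2] gives such an approximation for gradients in $L^p$, $p>1$. We need the case $p=1$. Our key step (Proposition 3) obtains it, in discrete form, by taking the nearest Lipschitz function in $\ell^1$ and applying McCann's displacement convexity [17] to the optimality conditions.

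Section 2 contains the definitions, examples and two preparatory facts. In section 3 we prove the theorems, describe the algorithm and give an example showing sharpness.

## 2. Assignment problems

Let $I=\{1,\dots,n\}$, $n\ge2$, and let $\Pi$ be the set of permutations of $I$. For a finite nonnegative vector $v$ and a real $\kappa\ge0$ put
$$S_\kappa(v)=\min_{t\ge0}\Big(\kappa t+\sum_i(v_i-t)^+\Big).\tag{1}$$
For an integer $k$ this is the sum of the $k$ largest coordinates, or of all of them if there are fewer. It is monotone and subadditive in $v$. For a nonnegative matrix $A=[a_{ij}]$ write
$$F_k(\pi)=S_k\big((a_{i\pi(i)})_{i\in I}\big),\qquad F_k^*=\min_{\pi\in\Pi}F_k(\pi).$$
Interchanging the minima over $\pi$ and $t$ gives the reduction of [12], [15], since it suffices to try $t=0$ and the entries of $A$.

Fix any norm $\|\cdot\|$ on $\mathbb R^d$. Our costs are $a_{ij}=\|x_i-y_j\|$, where the $x_i$ are arbitrary and the $y_j$ are distinct. Put $\rho=\min_{j\ne l}\|y_j-y_l\|$.

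A function $w\ge0$ is *log-concave* if $w((1-s)z+sz')\ge w(z)^{1-s}w(z')^s$ for $0<s<1$. We abbreviate $z_s=(1-s)z+sz'$.

DEFINITION 1. The set $\{y_1,\dots,y_n\}$ is *$\delta$-uniform* if there are a measure $\nu$ with a log-concave density $w$ and a partition of the convex set $\Omega=\{w>0\}$ into Borel cells $Q_1,\dots,Q_n$ such that:

(i) $\nu(Q_j)=1$ for every $j$;

(ii) $\|z-y_j\|\le\delta$ for every $z\in Q_j$.

EXAMPLES.

1. For the grid $\{1,\dots,m_1\}\times\dots\times\{1,\dots,m_d\}$ take unit cubes as the cells. In the maximum norm, $\delta=1/2$ and $\rho=1$ for every $d$.

2. Let $w$ be a log-concave density with bounded support. Cut it along the first coordinate into many slabs of equal mass. The marginal density is positive inside its support, so all slabs become thin. Each slab again carries a log-concave density. Cut all slabs into the same large number of equal parts along the second coordinate, and so on. One point from each final cell gives a $\delta$-uniform set, with $\delta$ as small and $n$ as large as we wish.

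Regard the rows and columns of $A$ as the vertices of a complete bipartite graph. If small stars are allowed in place of single edges, a common solution exists for every matrix.

PROPOSITION 1. *There is a spanning subgraph whose components are stars with one, two or three edges, and whose vector $e$ of edge costs satisfies $S_{4k}(e)\le4F_k^*$ for all $k\in I$.*

Proof. Let $m(t)=\min_\pi\#\{i:a_{i\pi(i)}>t\}$. Let $t_1<\dots<t_r$ be the distinct entries of $A$, and let $\pi_p$ attain $m(t_p)$.

We use deferred acceptance [13]. Each row starts at level $1$. A free row $i$ at level $p$ passes to level $p+1$ if $a_{i\pi_p(i)}>t_p$. Otherwise it applies to column $\pi_p(i)$. A column holds at most two rows. When a third applies, it dismisses the one of lowest level, which becomes free at its next level.

The applicants to a column have distinct levels, so no row leaves level $r$. Hence the process ends with every row held.

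Let $N_p$ rows finish above level $p$. At most $m(t_p)$ of them passed level $p$ without applying. Each of the others was dismissed at level $p$ by a different column, and that column afterwards always holds two rows of level above $p$. Thus $N_p\le m(t_p)+N_p/2$. It follows that, for every $t$, at most $2m(t)$ of the final edges cost more than $t$.

Repeat this with rows and columns interchanged and take the union. All degrees are between $1$ and $3$. An inclusion-minimal edge cover of the union consists of stars and has at most $4m(t)$ edges costing more than $t$. Integration gives
$$\sum_l(e_l-t)^+\le4\sum_i(a_{i\pi(i)}-t)^+$$
for all $\pi$ and $t\ge 0$. Now apply (1). ∎

A *coupling* of two measures of equal mass is a measure on pairs having them as marginals. The next fact is a form of displacement convexity ([17], see also [3, Chapter 9]). We include the usual argument, since we need it for a general convex cost.

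PROPOSITION 2. *Let $\nu$ have a log-concave density $w$ with bounded support. Let $\alpha,\beta\le\nu$ have equal mass, and let $h:\mathbb R^d\to\mathbb R$ be convex. Among the couplings $\gamma$ of $\alpha,\beta$ minimizing $\int h(z'-z)\,d\gamma$ there is one whose image under $(z,z')\mapsto z_s$ is at most $\nu$ for every $s\in[0,1]$.*

Proof. Both conclusions pass to weak limits of couplings when the costs converge locally uniformly. After mollifying $h$ and adding a small quadratic term, we may assume that $h$ is smooth with uniformly positive definite Hessian.

By Kantorovich duality [20, Theorem 5.10], there is a continuous $v$ such that an optimal $\gamma$ is concentrated on the pairs attaining
$$u(z)=\max_{z'\in\operatorname{supp}\nu}\big(v(z')-h(z'-z)\big).$$
The function $u$ is locally semiconvex. By Alexandrov's theorem [20, Theorem 14.25], on a Borel set $Z$ of full Lebesgue measure it has a second-order expansion, and $\nabla u$ has a symmetric derivative $D^2u$.

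If $z\in Z$ and $z'$ attains the maximum, then $u(\cdot)+h(z'-\cdot)$ is minimal at $z$. Therefore
$$z'=T(z):=z+(\nabla h)^{-1}(\nabla u(z)),\qquad H+D^2u(z)\succeq0,$$
where $H=D^2h(z'-z)$. So $DT=H^{-1}(H+D^2u)$ has nonnegative real eigenvalues. For $0<s<1$ and $T_s=(1-s)\,\mathrm{id}+sT$ this gives $\det DT_s\ge(\det DT)^s$.

The map $T_s$ is injective on $Z$. Indeed, suppose $T_s(z)=T_s(\tilde z)$, and put $b=T(z)-z$, $\tilde b=T(\tilde z)-\tilde z$. The definition of $u$ gives
$$h(b)+h(\tilde b)\le h(T(\tilde z)-z)+h(T(z)-\tilde z)=h(sb+(1-s)\tilde b)+h((1-s)b+s\tilde b).$$
Strict convexity forces $b=\tilde b$, hence $z=\tilde z$.

The set $Z$ is a countable union of sets on which $T$ is Lipschitz, so the area formula applies. For Borel $B\subset Z$,
$$\alpha(B)\le\beta(T(B))\le\nu(T(B))\le\int_Bw(T)\det DT .$$
Thus the density of $\alpha$ is almost everywhere at most
$$w^{1-s}\big(w(T)\det DT\big)^s\le w(T_s)\det DT_s .$$
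The area formula for the injective map $T_s$ now shows that the image of $\alpha$ is at most $\nu$. ∎

## 3. The theorems and the algorithm

Let $\{y_1,\dots,y_n\}$ be $\delta$-uniform. Rescale so that $\delta=1/8$, and write $q(z)=j$ for $z\in Q_j$. Put
$$h(z)=\max(\|z\|,1),\qquad D(j,l)=h(y_l-y_j)\ \ (j\ne l),\qquad D(j,j)=0.$$
Then $h$ is convex and $D$ is a metric on $I$. Lipschitz constants of functions on $I$ refer to $D$. For $z,z'\in\Omega$,
$$D(q(z),q(z'))\le h(z'-z)+\tfrac14,\qquad h(z'-z)\le D(q(z),q(z'))+\tfrac14,\tag{2}$$
where the second inequality requires $q(z)\ne q(z')$.

Let $\Gamma$ be the graph on $I$ joining distinct $j,l$ when $D(j,l)\le2$.

DEFINITION 2. A function $G:I\to[0,\infty)$ is a *gradient bound* of $f:I\to\mathbb R$ if $|f(j)-f(l)|\le G(j)+G(l)$ on every edge of $\Gamma$. We write $|G|=\sum_jG(j)$.

For $z,z'\in\Omega$ put $\Delta f=f(q(z'))-f(q(z))$ and
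$$\bar G(z,z')=\frac16\Big(G(q(z))+G(q(z'))+4\int_0^1G(q(z_s))\,ds\Big).$$
If $G$ is a gradient bound of $f$, then
$$|\Delta f|\le6\,h(z'-z)\,\bar G(z,z').\tag{3}$$
To see this, let $N=\lceil h(z'-z)\rceil\le2h(z'-z)$ and $\theta\in[0,1]$. Walk from $z$ to $z'$ through the points $z_{(i+\theta)/N}$, $0\le i<N$. Each step has length at most $1$, so consecutive cell indices are equal or adjacent in $\Gamma$. Add the inequalities of Definition 2 and average over $\theta$. The same walk shows that $\Gamma$ is connected.

If all images of $\gamma$ under the maps $z_s$ are at most $M\nu$, then for every $G\ge0$
$$\int\bar G\,d\gamma\le M|G|.\tag{4}$$

PROPOSITION 3. *Let $G$ be a gradient bound of $f$, let $\lambda>0$, and put $E(\lambda)=\sum_j(G(j)-\lambda)^+$. There is a $24\lambda$-Lipschitz function $g$ which differs from $f$ at no more than $2E(\lambda)/\lambda$ points. Moreover, $f-g$ has a gradient bound $G'$ with $|G'|\le101E(\lambda)$.*

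Proof. Put $L=24\lambda$. Let $g$ minimize $\sum_j|f(j)-g(j)|$ among the $L$-Lipschitz functions. By the optimality conditions there are numbers $\sigma_j\in[-1,1]$ such that:

- $\sigma_j=\operatorname{sign}(f(j)-g(j))$ whenever $f(j)\ne g(j)$;
- $g$ maximizes $\sum_j\sigma_jg(j)$ among the $L$-Lipschitz functions.

Adding constants to $g$ shows that $\sum_j\sigma_j=0$. Let $m$ be the common mass of $\sigma^-$ and $\sigma^+$. The set $B=\{f\ne g\}$ has at most $2m$ points.

By linear programming duality, $\sigma^-$ can be transported to $\sigma^+$ at $D$-cost $L^{-1}\sum_j\sigma_jg(j)$. This transport uses only pairs $j\ne l$. Replace each pair by the product of the restrictions of $\nu$ to $Q_j$ and $Q_l$. We obtain a coupling of
$$\alpha=(\sigma^-\circ q)\,\nu,\qquad\beta=(\sigma^+\circ q)\,\nu.$$
Both measures are at most $\nu$. Let $\gamma$ be their optimal coupling from Proposition 2. By (2),
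$$\int h(z'-z)\,d\gamma\le\frac1L\sum_j\sigma_jg(j)+\frac m4=\frac1L\int\Delta g\,d\gamma+\frac m4 .$$
Hence the function $\eta=h(z'-z)+\frac14-\Delta g/L$, which is nonnegative by (2), satisfies $\int\eta\,d\gamma\le m/2$.

We have $f\le g$ where $\sigma<0$, and $f\ge g$ where $\sigma>0$. Thus, $\gamma$-almost everywhere,
$$6h\bar G\ge\Delta f\ge\Delta g\ge L(h-\eta).$$
Since $h\ge1$, this gives $\bar G\ge4\lambda(1-\eta)$. Integrate, and apply (4) to $(G-\lambda)^+$:
$$2\lambda m\le\int\bar G\,d\gamma\le\lambda m+E(\lambda).$$
So $\#B\le2m\le2E(\lambda)/\lambda$.

On an edge that misses $B$, the function $f-g$ does not change. On any other edge $jl$ it changes by at most $G(j)+G(l)+2L$. Therefore $G'=(G-\lambda)^++50\lambda\mathbf 1_B$ is a gradient bound of $f-g$, and $|G'|\le101E(\lambda)$. ∎

Now fix the stars of Proposition 1. For each row $i$ choose a column $c(i)$ of its star. Each column has at most three preimages under $c$. Put
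$$b(j)=\#c^{-1}(j)-1,\qquad\xi(f)=\sum_jb(j)f(j),$$
$$\tau(t)=\min_{\pi\in\Pi}\sum_i\big(D(c(i),\pi(i))-t\big)^+,\qquad K(\kappa)=\min_{t\ge0}\big(\kappa t+\tau(t)\big).$$
The function $K$ is concave and nondecreasing, and $K(0)=0$. By (1), $K(k)$ is the optimal $\Sigma_k$ value of the matrix $[D(c(i),j)]$.

Let $\pi$ attain $F_k^*$ and put $v_i=\|y_{c(i)}-y_{\pi(i)}\|\le a_{ic(i)}+a_{i\pi(i)}$. Proposition 1 gives $S_k(v)\le5F_k^*$. Also $D(c(i),\pi(i))\le v_i+\min(1,v_i/\rho)$. Hence
$$K(k)\le5F_k^*+5\min(k,F_k^*/\rho).\tag{5}$$

PROPOSITION 4. *If $f$ is $L$-Lipschitz and has a gradient bound $G$, then for every $t\ge0$*
$$\xi(f)\le54\,t\,|G|+3L\,\tau(t).$$

Proof. Let $\pi$ attain $\tau(t)$. If $t<1/2$, then $D\le2(D-t)^+$, and
$$\xi(f)=\sum_i\big(f(c(i))-f(\pi(i))\big)\le2L\tau(t).$$

Let $t\ge1/2$ and $h_t(z)=(\|z\|-t-\frac14)^+$. Spreading the pairs $(c(i),\pi(i))$ over their cells couples $\alpha=(1+b\circ q)\nu$ with $\nu$ at $h_t$-cost at most $\tau(t)$. Apply Proposition 2 with $3\nu$ in place of $\nu$. We get a coupling $\gamma$ of $h_t$-cost at most $\tau(t)$, for which (4) holds with $M=3$.

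If $\|z'-z\|\le3t$, then (3) gives $|\Delta f|\le18t\bar G$. Otherwise (2) gives $|\Delta f|\le L(\|z'-z\|+\frac14)\le3Lh_t(z'-z)$. Since $\xi(f)=-\int\Delta f\,d\gamma$, the claim follows. ∎

Proposition 4 concerns one threshold at a time. Proposition 3 lets us split $f$ into pieces and use a different threshold for each. The choice of levels comes from the proof of $K$-divisibility in interpolation theory [8].

PROPOSITION 5. *Let $G$ be a gradient bound of $f$, with values $G_{(1)}\ge\dots\ge G_{(n)}$. Then*
$$\xi(f)\le C_0\sum_{k=1}^nG_{(k)}\big(K(k)-K(k-1)\big),\qquad C_0=65664.$$

Proof. If $G=0$, then $f$ is constant and $\xi(f)=0$. Otherwise put $N(\lambda)=\#\{j:G(j)>\lambda\}$. Then $E(\lambda)=\int_\lambda^\infty N$, and the sum in the statement equals $\int_0^\infty K(N(\lambda))\,d\lambda$.

Put $\lambda_0=0$ and write $E_i=E(\lambda_i)$. While $E_i>0$, let $\lambda_{i+1}$ be the least number with
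$$\lambda_{i+1}\ge2\lambda_i,\qquad E_{i+1}\le E_i/2.\tag{6}$$
At least one of these is an equality. Since $\lambda_1>0$, we reach $E_r=0$ after finitely many steps.

Let $g_0=0$. For $i\ge1$ let $g_i$ be given by Proposition 3 at $\lambda_i$, so that $g_r=f$. The function
$$g_{i+1}-g_i=(f-g_i)-(f-g_{i+1})$$
is $36\lambda_{i+1}$-Lipschitz. It has a gradient bound of sum at most $101(E_i+E_{i+1})\le152E_i$. Put $\kappa_i=E_i/\lambda_{i+1}$. Proposition 4, with the best $t$, gives
$$\xi(g_{i+1}-g_i)\le8208\,\lambda_{i+1}K(\kappa_i).\tag{7}$$

Let $U_i=\int_{\lambda_i}^{\lambda_{i+1}}K(N(\lambda))\,d\lambda$. We distinguish the two cases of equality in (6).

If $\lambda_{i+1}=2\lambda_i$, then $i\ge1$ and $E_i/2\le E_i-E_{i+1}\le N(\lambda_i)\lambda_{i+1}/2$. So $N\ge\kappa_i$ on $[0,\lambda_i]$, and
$$U_{i-1}\ge(\lambda_i-\lambda_{i-1})K(\kappa_i)\ge\tfrac14\lambda_{i+1}K(\kappa_i).$$

If $E_{i+1}=E_i/2$, then $i+1<r$ and $E_i/2=E_i-E_{i+1}\ge N(\lambda_{i+1})\lambda_{i+1}/2$. So $N\le\kappa_i$ on $[\lambda_{i+1},\infty)$. There concavity gives $K(N)\ge NK(\kappa_i)/\kappa_i$, and
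$$U_{i+1}\ge(E_{i+1}-E_{i+2})\frac{K(\kappa_i)}{\kappa_i}\ge\tfrac14\lambda_{i+1}K(\kappa_i).$$

Each $U_i$ is used at most twice. Hence $\sum_i\lambda_{i+1}K(\kappa_i)\le8\sum_iU_i$, and it remains to sum (7). ∎

By a *flow* we mean a nonnegative function on the oriented edges of $\Gamma$ with net outflow $b(j)$ at every $j$. Its *load* $J(j)$ is the sum of the inflow and the outflow at $j$.

PROPOSITION 6. *There is an integer flow without directed cycles whose vector $P$ of inflows satisfies $S_k(P)\le(C_0+1)K(k)$ for all $k\in I$.*

Proof. We first find a real flow whose load lies in the compact convex set
$$\mathcal K=\{J\ge0:\ S_k(J)\le C_0K(k)\text{ for all }k\in I\}.$$
Let $\mathcal J$ be the nonempty polyhedron of vectors that dominate the load of some flow. If $\mathcal J$ and $\mathcal K$ are disjoint, some $G$ satisfies
$$\min_{J\in\mathcal J}\langle G,J\rangle>\max_{J\in\mathcal K}\langle G,J\rangle .$$
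Here $G\ge0$, because $\mathcal J$ is closed upwards. By duality for minimum cost flows, the left side equals $\xi(f)$ for some $f$ with gradient bound $G$. By concavity of $K$, every rearrangement of the vector $\big(C_0(K(k)-K(k-1))\big)_{k\in I}$ belongs to $\mathcal K$. This contradicts Proposition 5.

So some flow has load $J\in\mathcal K$. Minimize the total flow on all edges, subject to the inflow at each $j$ being at most $\lceil J(j)\rceil$. This network problem has an integer optimum, which has no directed cycles. Its inflows satisfy
$$S_k(P)\le\min\big(C_0K(k)+k,\ C_0K(n)\big).$$
The nonzero values of $D$ are at least $1$. So the $k$ largest $D$-costs of an assignment either are all at least $1$ or include all its nonzero costs. Hence $K(k)\ge\min(k,K(n))$, and the claim follows. ∎

It remains to turn this flow into a permutation. In each star choose one pair $(i,c(i))$ and call it *resident*. Decompose the flow into unit paths. By the definition of $b$, each nonresident row $i$ can be given its own path starting at $c(i)$, and exactly one path ends at each nonresident column.

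We cut the paths into short pieces by a rounding argument of the kind used in [18]. On a path $j_0,j_1,\dots,j_m$, give each entered vertex $j_p$, $p\ge1$, the weight $1/P(j_p)\le1$. Cut $j_1,\dots,j_m$ into consecutive *blocks* of weight in $[3,4)$ and a remainder of weight less than $3$.

Over all paths a column carries weight at most $1$, so a star carries at most $3$. Any $p$ blocks therefore meet at least $p$ stars. By Hall's theorem we can mark one vertex in each block so that all marks lie in different stars.

The marks cut the paths into *legs*, and the vertices entered by a leg have total weight less than $8$. For $t\ge0$, a leg thus enters at most $8t$ vertices with $P(j)\le t$. If $\ell$ is the vector of the numbers of edges of the legs, then
$$\sum_{\text{legs}}(\ell-8t)^+\le\sum_{j:\,P(j)>t}P(j).$$
Take for $t$ the $k$-th largest value of $P$. By (1),
$$S_k(\ell)\le8kt+\sum_{j:\,P(j)>t}P(j)\le9S_k(P).\tag{8}$$

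Consider the path of a nonresident row $i_0$. Let it end at column $j$, and let its marks lie, in order, in the stars with resident rows $i_1,\dots,i_r$. Put
$$\pi(i_0)=c(i_1),\quad\pi(i_1)=c(i_2),\quad\dots,\quad\pi(i_r)=j.$$
If there are no marks, this means $\pi(i_0)=j$. For the resident row of an unmarked star put $\pi(i)=c(i)$. Every column is used exactly once, so $\pi\in\Pi$.

Each leg corresponds to one row $i$ and leads from the star of $i$ to the star of $\pi(i)$. Let $\ell_i$ be its number of edges, with $\ell_i=0$ for the other rows. Let $R_i$ and $R'_j$ be the total edge costs of the stars of row $i$ and column $j$. The triangle inequality gives
$$a_{i\pi(i)}\le R_i+2\ell_i+R'_{\pi(i)}.$$
A star has at most three edges and at most three rows. So Proposition 1 gives $S_k(R)\le3S_{3k}(e)\le12F_k^*$, and the same holds for $R'$. By (8) and Proposition 6,
$$F_k(\pi)\le24F_k^*+18(C_0+1)K(k).$$
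Insert (5), recall that $8\delta=1$, and undo the scaling. This proves our main result.

**THEOREM 1.** *Let $\mathbb R^d$ carry any norm, let $x_1,\dots,x_n$ be arbitrary points, and let $\{y_1,\dots,y_n\}$ be $\delta$-uniform with least spacing $\rho$. There is one permutation $\pi$ such that for all $k=1,\dots,n$*
$$F_k(\pi)\le C\Big(F_k^*+\delta\min\big(k,\ F_k^*/\rho\big)\Big)\le C\Big(1+\frac\delta\rho\Big)F_k^*,\tag{9}$$
*where $C=5\cdot10^7$.*

REMARK. Domination of all the sums $S_k$ implies domination in every norm invariant under permutations and sign changes [16]. So $\pi$ is optimal within the factor $C(1+\delta/\rho)$ for every such norm of the cost vector. For a grid with the maximum norm this factor is $3C/2$ in every dimension. We have not tried to make $C$ small.

We now pass to measures. As usual, $W_p(\mu,\nu)$ is the infimum of the $L^p(\gamma)$ norm of $\|x-y\|$ over the couplings $\gamma$ of $\mu$ and $\nu$.

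**THEOREM 2.** *Let $\mathbb R^d$ carry any norm. Let $\mu$ be a probability measure with finite first moment, and $\nu$ a probability measure with a log-concave density. There is a coupling $\gamma$ of $\mu$ and $\nu$ such that*
$$\int\varphi\big(\|x-y\|/C\big)\,d\gamma\le\int\varphi\big(\|x-y\|\big)\,d\gamma'$$
*for every coupling $\gamma'$ of $\mu$ and $\nu$ and every nondecreasing convex $\varphi:[0,\infty)\to[0,\infty)$. In particular, the $L^p(\gamma)$ norm of $\|x-y\|$ is at most $C\,W_p(\mu,\nu)$ for all $1\le p\le\infty$.*

Proof. For $0<\theta\le1$ put
$$S_\theta(\gamma)=\inf_{t\ge0}\Big(\theta t+\int(\|x-y\|-t)^+d\gamma\Big),$$
and let $S^*_\theta(\mu,\nu)$ be its infimum over couplings. The integrand is $1$-Lipschitz in each variable, uniformly in $t$. So $S_\theta$ is continuous for $W_1$ convergence. By gluing couplings, $S^*_\theta$ is $1$-Lipschitz for $W_1$ in each argument. For empirical measures of $n$ points, Birkhoff's theorem gives $S^*_{k/n}=F_k^*/n$.

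Restrict $\nu$ to large balls and use Example 2. Along a sequence $n\to\infty$ we get $\delta_n$-uniform sets, with $\delta_n\to0$, whose empirical measures $\nu_n$ converge to $\nu$ in $W_1$. Choose empirical measures $\mu_n$ of $n$ points converging to $\mu$ in $W_1$.

Let $\gamma_n$ be the coupling given by Theorem 1. With $k=\lceil\theta n\rceil$, the first inequality in (9) yields
$$S_\theta(\gamma_n)\le C\big(S^*_{k/n}(\mu_n,\nu_n)+\delta_n\big)\le C\Big(\frac k{\theta n}S^*_\theta(\mu_n,\nu_n)+\delta_n\Big).$$
The marginals converge in $W_1$, so a subsequence of $\gamma_n$ converges in $W_1$ to a coupling $\gamma$. It satisfies $S_\theta(\gamma)\le C\,S_\theta(\gamma')$ for all $\theta$ and $\gamma'$.

The number $S_\theta(\gamma)$ is the integral over $[0,\theta]$ of the decreasing rearrangement of $\|x-y\|$. Therefore
$$\int\big(\|x-y\|/C-t\big)^+d\gamma=\sup_\theta\big(S_\theta(\gamma)/C-\theta t\big)\le\int(\|x-y\|-t)^+d\gamma'.$$
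Every admissible $\varphi$ is a constant plus a nonnegative mixture of the functions $(\,\cdot-t)^+$, $t\ge0$. The case $p=\infty$ follows by letting $p\to\infty$. ∎

REMARK. Under the assumptions of Theorem 2, estimates of $W_p$ proved separately for each $p$ become a tail bound for a single coupling. Indeed, Markov's inequality gives
$$\gamma\{\|x-y\|>e\,C\,W_p(\mu,\nu)\}\le e^{-p}\qquad\text{for all }1\le p<\infty .$$
Also, Hölder's inequality applied to $\gamma$ gives an interpolation inequality with no dependence on the dimension:
$$W_p\le C\,W_{p_0}^{1-\theta}\,W_{p_1}^{\theta},\qquad\frac1p=\frac{1-\theta}{p_0}+\frac\theta{p_1},\quad1\le p_0,p_1\le\infty,\quad 0<\theta<1 .$$

The permutation of Theorem 1 can be computed without knowing $\nu$ or its cells. Assume that $\delta$ and the distances between the $2n$ points are given as rational numbers.

*Step 1.* Rescale so that $\delta=1/8$. Find the stars of Proposition 1 and choose $c$. Each permutation $\pi_p$ needed there solves a linear assignment problem with costs $0$ and $1$.

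*Step 2.* Compute $\tau(t)$ for $t=0$ and for all values of $D$. This gives $K(1),\dots,K(n)$.

*Step 3.* Find a flow whose load satisfies $S_k(J)\le C_0K(k)$ for all $k$. By (1) this is a linear program with $O(n^2)$ variables and constraints.

*Step 4.* Find the integer flow of Proposition 6 and decompose it into paths.

*Step 5.* Form the blocks, choose the marks by a bipartite matching between blocks and stars, and output $\pi$.

Every step takes polynomial time.

**Example**

We show that the second term in (9) cannot be reduced by more than a constant factor. Take the plane with the maximum norm and an integer $m\ge2$. Let $p_0,\dots,p_n$, where $n=2m^2+m$, be the consecutive integer points of the broken line
$$(0,0)\to(0,m^2)\to(m,m^2)\to(m,0).$$
Put $x_i=p_{i-1}$ and $y_i=p_i$, so that $\rho=1$.

Cut the rectangle $[0,m]\times[0,m^2]$ into $n$ equal horizontal strips. The $i$-th lowest target has height $\min(\lfloor i/2\rfloor,m^2)$, which is within $(m+1)/2$ of every height in the $i$-th strip. Hence the targets are $\delta$-uniform with $\delta=m$.

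Moving each point one step along the line gives $F_1^*\le1$. Sending $p_0$ to $p_n$ and leaving the other points in place gives $F_n^*\le m$.

Any assignment, iterated from $p_0$, produces a chain that ends at $p_n$. If $F_1(\pi)<m$, the chain cannot jump between the vertical sides. It must then visit the top side, so $F_n(\pi)\ge2m^2$. Consequently every permutation satisfies
$$F_k(\pi)\ge\delta\min(k,F_k^*/\rho)\qquad\text{and}\qquad F_k(\pi)\ge\frac\delta\rho F_k^*$$
for $k=1$ or for $k=n$.

Here $\delta/\rho=m$ is of order $\sqrt n$. Thus the factor in Theorem 1 has the right order. Since a coupling of the two empirical measures is a mixture of permutations, the example also shows that Theorem 2 fails for general $\nu$, already in the plane.

## References

[1] Acerbi E., Fusco N. Semicontinuity problems in the calculus of variations. *Arch. Rational Mech. Anal.* **86** (1984), 125–145.

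[2] Ambrosio L., Bruè E., Trevisan D. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. *Advances in Mathematics* **339** (2018), 426–452.

[3] Ambrosio L., Gigli N., Savaré G. Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd ed. Basel, Birkhäuser, 2008.

[4] Armegioiu V., Goldman M., Grotto F., Trevisan D. Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717, 2026.

[5] Azar Y., Epstein L., Richter Y., Woeginger G. J. All-norm approximation algorithms. *Journal of Algorithms* **52** (2004), 120–133.

[6] Bouchitté G., Jimenez C., Rajesh M. A new $L^\infty$ estimate in optimal mass transport. *Proc. Amer. Math. Soc.* **135** (2007), 3525–3535.

[7] Bourgain J. Some consequences of Pisier's approach to interpolation. *Israel Journal of Mathematics* **77** (1992), 165–185.

[8] Brudnyi Yu. A., Krugljak N. Ya. Interpolation Functors and Interpolation Spaces, Vol. I. Amsterdam, North-Holland, 1991.

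[9] Chakrabarty D., Swamy C. Approximation algorithms for minimum norm and ordered optimization problems. *Proc. 51st ACM Symposium on Theory of Computing*, 2019, 126–137.

[10] Cheng X., Otto F., Palmieri M., Wachtel A. A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680, 2026.

[11] DeVore R., Scherer K. Interpolation of linear operators on Sobolev spaces. *Annals of Mathematics* **109** (1979), 583–599.

[12] Dinic E. A. On the solution of two assignment problems (in Russian). In: Studies in Discrete Optimization. Moscow, Nauka, 1976, 333–348.

[13] Gale D., Shapley L. S. College admissions and the stability of marriage. *Amer. Math. Monthly* **69** (1962), 9–15.

[14] Goel A., Meyerson A. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica* **44** (2006), 301–323.

[15] Grygiel G. Algebraic $\Sigma_k$-assignment problems. *Control and Cybernetics* **10** (1981), No. 3–4.

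[16] Marshall A. W., Olkin I., Arnold B. C. Inequalities: Theory of Majorization and Its Applications, 2nd ed. New York, Springer, 2011.

[17] McCann R. J. A convexity principle for interacting gases. *Advances in Mathematics* **128** (1997), 153–179.

[18] Shmoys D. B., Tardos É. An approximation algorithm for the generalized assignment problem. *Mathematical Programming* **62** (1993), 461–474.

[19] Sodin M., Tsirelson B. Uniformly spread measures and vector fields. *Journal of Mathematical Sciences* **165** (2010), 491–497.

[20] Villani C. Optimal Transport: Old and New. Berlin, Springer, 2009.

**Wspólne przybliżone rozwiązanie zadań $\Sigma_k$-przydziału**

Dowolne $n$ punktów można przydzielić $n$ węzłom prostokątnej siatki całkowitoliczbowej tak, aby w normie maksimum przydział był optymalny z dokładnością do stałego czynnika jednocześnie dla wszystkich $k$. Stała nie zależy od wymiaru.

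**Общее приближённое решение $\Sigma_k$-задач о назначении**

Любые $n$ точек можно сопоставить $n$ узлам прямоугольной целочисленной решётки так, что в норме максимума назначение оптимально с точностью до постоянного множителя сразу для всех $k$. Постоянная не зависит от размерности.
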